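# Regression Learning with Limited Observations of Multivariate Outcomes and Features: The Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study norm-constrained multivariate least squares when a learner may inspect only $p_0$ of the $p$ features and $q_0$ of the $q$ outcomes of each example. Sun & Yi (2024) showed that $O\{pq/(p_0q_0\epsilon^2)\}$ examples suffice for excess risk $\epsilon$, so that the costs $p/p_0$ and $q/q_0$ multiply. We give a polynomial-time algorithm for which, at any fixed accuracy, these costs add. It needs no further distributional assumption, is never worse in order, and accommodates Lasso-type penalties. We also prove a lower bound for all adaptive learners that respect the norm constraint. The two bounds agree up to absolute constants whenever $p_0\le p/2$ or $\epsilon\ge 1/p$. For example, with $p=q=d$ and constant budgets, the sample complexity is $\Theta(\min\{d^2/\epsilon^2,\,d/\epsilon^4\})$.

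## 1. Introduction

Many prediction tasks involve a long vector of features and a long vector of outcomes, with a cost for each measurement. In learning with *limited attribute observation* (LAO), the learner chooses a few coordinates of each training example and never sees the others (Ben-David & Dichterman, 1998; Cesa-Bianchi et al., 2011).

For a scalar outcome, observing $p_0$ of $p$ features inflates the worst-case sample size of ridge regression by the factor $a=p/p_0$ (Hazan & Koren, 2012). Limiting the outcomes introduces a second factor, $b=q/q_0$. Under uniform sampling, a given feature and a given outcome appear together once in $ab$ examples, which suggests a total inflation of $ab$.

We show that this product can be avoided. Pairs of features reveal a low-dimensional subspace that retains almost all of the covariance with the outcomes, and pairs of outcomes do the same on the other side. Once such a subspace is known, sampling can be concentrated on it.

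### 1.1. Related Works and Our Contributions

The closest work is Sun & Yi (2024), who introduced the multivariate problem. Their Theorem 3.1 gives the sample size $O(ab/\epsilon^2)$, and their Theorem 3.3 extends it to sparse group Lasso penalties. We know of no better bound for this problem, and of no lower bound beyond the scalar case. Table 1 gives the comparison.

*Table 1.* Sample sizes for excess risk $\epsilon$. The function $N$ is defined in (3).

| Work | Outcomes | Upper bound | Lower bound |
|---|---|---|---|
| Hazan & Koren (2012) | $q=1$ | $O(a/\epsilon^2)$ | $\Omega(a/\epsilon^2)$ if $\epsilon=\Omega(p^{-1/2})$ |
| Sun & Yi (2024) | $q\ge1$ | $O(ab/\epsilon^2)$ | none |
| This paper | $q\ge1$ | $O(N(\epsilon))$ | $\Omega(N(\epsilon))$ if $p_0\le p/2$ or $\epsilon\ge1/p$ |

Kukliansky & Shamir (2015) improve the scalar bound for favorable second moments. Gonen et al. (2016) learn principal subspaces from actively chosen pairs of attributes; their bound is linear in the dimension for small $\epsilon$, but contains a term that is at least cubic. Recent work on regression with missing data (Risebrow & Berrett, 2026; Verchand et al., 2026) concerns observation patterns that the learner does not control.

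Our contributions are as follows.

- We give a compression procedure that preserves the covariance of a partially observed vector with any fixed function of the example (Proposition 3.1).
- We use it to improve both least squares theorems of Sun & Yi (Theorem 3.2). At fixed accuracy, the sample size falls from order $ab$ to order $a+b$.
- We prove a matching lower bound, with no logarithmic gap (Theorem 4.1).

Several ingredients come from earlier work. The sampling estimator follows Hazan & Koren (2012), and the proximal step follows Duchi et al. (2010). Halving the candidates under geometrically decreasing error allowances is the idea of median elimination (Even-Dar et al., 2006). Truncation of heavy-tailed matrix estimates is also standard (Minsker, 2018). The lower bound uses the Fisher information method of Barnes et al. (2020), with comparisons between Fisher and mutual information in the manner of Aras et al. (2019) and Barnes & Özgür (2021). Lemma A.2 rests on the Euclidean sections of $\ell_1$ of Figiel et al. (1977).

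## 2. Preliminaries

Examples $(x,y)\in\mathbb R^p\times\mathbb R^q$ arrive independently from an unknown distribution. The learner queries at most $p_0$ features and $q_0$ outcomes of the current example, where $2\le p_0\le p$ and $1\le q_0\le q$. Each query may depend on internal randomness and on all previous answers, including answers from the same example. The learner finally returns a $p\times q$ matrix $\hat W$ with $\|\hat W\|_F\le B$.

As in Sun & Yi (2024), we assume only that $\|x\|\le B_x$ and $\|y\|\le B_y$. Put $\tilde B=\max\{BB_x,B_y\}$. Replacing $(x,y,W)$ by $(Bx/\tilde B,\ y/\tilde B,\ W/B)$ divides the squared loss by $\tilde B^2$. We therefore assume

$$\|x\|\le1,\qquad \|y\|\le1,\qquad \hat W\in\mathcal B=\{W:\|W\|_F\le1\}.\tag{1}$$

Accuracy $\epsilon$ then corresponds to $\tilde B^2\epsilon$ in the original units.

With $\Sigma=\mathbb E xx^{\mathsf T}$ and $C=\mathbb E xy^{\mathsf T}$, the risk is

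$$R(W)=\tfrac12\mathbb E\|W^{\mathsf T}x-y\|^2=R(0)+\tfrac12\langle W,\Sigma W\rangle-\langle W,C\rangle.\tag{2}$$

Let $T^*(\epsilon)$ be the smallest sample size with which some learner achieves $\mathbb ER(\hat W)-\min_{\mathcal B}R\le\epsilon$ for every distribution satisfying (1). Our upper bound also allows any finite convex penalty $P\ge0$ with $P(0)=0$, such as the sparse group Lasso.

For $0<\epsilon\le1$, let $\kappa=\min\{\epsilon^{-2},\,p/\epsilon\}$ and define

$$
\begin{gathered}
N(\epsilon)=\min\{N_1,N_2,N_3\},\qquad N_1=\frac{ab}{\epsilon^2},\\
N_2=\frac{a+b}{\epsilon^2}\Big(1+\frac1{p_0\epsilon^2}\Big),\qquad
N_3=\Big(\frac a{\epsilon^2}+b\kappa\Big)\Big(1+\frac\kappa{q_0}\Big).
\end{gathered}\tag{3}
$$

Note that $N(\epsilon/t)\le t^4N(\epsilon)$ for $t\ge1$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $K$ denotes an absolute constant that may change between occurrences.

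## 3. Algorithms for Least Squares

All observations are made through one estimator. Given a matrix $A$ with columns $A_i$ and a vector $u$, draw $i_1,\dots,i_s$ independently with probabilities $\pi_i=\|A_i\|^2/\|A\|_F^2$, and set

$$\mathsf S_s(A,u)=\frac1s\sum_{l=1}^s\frac{A_{i_l}u_{i_l}}{\pi_{i_l}},\qquad \mathsf S_s(0,u)=0.$$

This reads at most $s$ coordinates of $u$. For fixed $A$ and $u$,

$$\mathbb E\,\mathsf S_s(A,u)=Au,\qquad \mathbb E\|\mathsf S_s(A,u)\|^2\le\|Au\|^2+\|A\|_F^2\|u\|^2/s.\tag{4}$$

Different calls use independent draws.

### 3.1. Compressing Features or Outcomes

We reduce the dimension in stages. Each stage has to discard only half of the current space, so it can afford to keep both the directions with large signal and those with large sampling noise. This is why second moment bounds suffice.

**Algorithm 1: Halve**

**Input:** pairs $w_t,w_t'\in\mathbb R^m$ for $t=1,\dots,n$, and $\nu>0$.

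1. Set $\ell=\lfloor m/4\rfloor$, $\gamma=\sqrt{m/n}$ and $M=8\nu n/m$. Write $\bar w=w\,\mathbf 1\{\|w\|^2\le M\}$, and call $w_t$ *heavy* if $\|w_t\|^2>M$.
2. Form $\hat H=\frac1n\sum_t(\bar w_t'+\gamma\bar w_t)\bar w_t^{\mathsf T}$.
3. **Return** an $m\times\lfloor m/2\rfloor$ matrix $V$ with orthonormal columns whose range contains the $\ell$ leading left singular vectors of $\hat H$ and the first $\ell$ heavy vectors $w_t$ (all of them if there are fewer).

In the next algorithm, $(u,d,s)$ is either $(x,p,p_0)$ or $(y,q,q_0)$, and $s\ge2$.

**Algorithm 2: Compress$(u,k)$**

**Initialize:** $U=I_d$, $m=d$ and $D=(d/s)\,k\,(1+k/s)$.

**While** $m>\max\{k,s\}$:

1. Take $n_m=\lceil D\sqrt{m/d}\rceil$ fresh examples. From each, form $w_t,w_t'$ by two calls of $\mathsf S_{\lfloor s/2\rfloor}(U^{\mathsf T},u_t)$.
2. Obtain $V$ from Algorithm 1 with $\nu=4m/s$.
3. Set $U\leftarrow UV$ and $m\leftarrow\lfloor m/2\rfloor$.

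**Return** $\Pi=UU^{\mathsf T}$.

**Proposition 3.1.** *Assume (1), and let $k\ge1$. Algorithm 2 uses at most $7D$ examples and returns an orthogonal projector of rank at most $\max\{k,s\}$. For every fixed square-integrable vector-valued function $h=h(x,y)$,*

$$\mathbb E\big\|(I-\Pi)\,\mathbb E[uh^{\mathsf T}]\big\|_F^2\lesssim \mathbb E\|h\|^2/k.$$

The algorithm does not need to know or observe $h$.

### 3.2. Ridge-like and Lasso-type Regression

**Algorithm 3: Compressed Multivariate Least Squares**

**Input:** $\epsilon\in(0,1]$ and a penalty $P$.

1. Let $j$ be the smallest index with $N_j=N(\epsilon)$. Set $\Pi_x=I_p$ and $\Pi_y=I_q$.
2. If $j=2$, set $\Pi_x\leftarrow$ Compress$(x,\epsilon^{-2})$. If $j=3$, set $\Pi_y\leftarrow$ Compress$(y,\kappa)$.
3. Set $W_1=0$ and
$$v=12a+2\Big(1+\frac{\operatorname{rank}\Pi_x}{p_0}\Big)\Big(1+\frac{\operatorname{rank}\Pi_y}{q_0}\Big),\qquad n=\lceil v/\epsilon^2\rceil,\qquad \eta=(nv)^{-1/2}.$$
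4. **For** $t=1,\dots,n$, take two fresh examples $(x,y)$ and $(x',y')$, and compute
$$G_t=\mathsf S_{p_0-1}(I_p,x)\,\mathsf S_1(W_t^{\mathsf T},x)^{\mathsf T}-\mathsf S_{p_0}(\Pi_x,x')\,\mathsf S_{q_0}(\Pi_y,y')^{\mathsf T},$$
$$W_{t+1}=\operatorname*{argmin}_{W\in\mathcal B}\big\{\tfrac12\|W-W_t\|_F^2+\eta\langle G_t,W\rangle+\eta P(W)\big\}.$$

**Return** $\hat W=\frac1n\sum_{t=1}^nW_t$.

The call for $j=3$ is always legitimate. Indeed, if $q_0=1$, then $N_3\ge N_2$ when $\kappa=\epsilon^{-2}$, and $N_3\ge bp^2/\epsilon^2\ge N_1$ otherwise. Thus $j=3$ implies $q_0\ge2$.

**Theorem 3.2.** *Assume (1), and let $\hat W$ be the output of Algorithm 3. Then $\hat W\in\mathcal B$, and for an absolute constant $K$:*

*(a) for every $W^*\in\mathcal B$,*
$$\mathbb E\{R(\hat W)+P(\hat W)\}\le R(W^*)+P(W^*)+K\epsilon;$$

*(b) the algorithm uses at most $KN(\epsilon)$ examples.*

*In particular, $T^*(\epsilon)\lesssim N(\epsilon)$ for all $0<\epsilon\le1$.*

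Given the proximal map of the penalty, the running time is polynomial in $p$, $q$ and $1/\epsilon$.

The term $N_1$ is the bound of Sun & Yi (2024), up to a constant. For $\epsilon\ge1/p$, definition (3) simplifies to

$$N(\epsilon)=\min\left\{\frac{ab}{\epsilon^2},\ \frac{a+b}{\epsilon^2}\Big(1+\frac1{\max\{p_0,q_0\}\,\epsilon^2}\Big)\right\}.\tag{5}$$

For instance, if $p_0\ge\epsilon^{-2}$, then $O\{(a+b)/\epsilon^2\}$ examples suffice even with one observed outcome per example.

No sharper analysis of Sun & Yi's Algorithm 1 can give this gain. Take $x=e_1$ and $y=\pm e_1$. The sign enters their update only when both first coordinates lie in the uniform samples, which has probability at most $1/(ab)$ per example. For $T\le ab/2$, coupled runs under the two signs therefore return the same matrix with probability at least $1/2$. Any matrix has risk at least $1/2$ on average over the signs, while the optimal risk is zero. Their expected excess risk is thus at least $1/4$ for one of the signs.

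## 4. Lower Bounds

**Theorem 4.1.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $0<\epsilon\le1$, and suppose that $p_0\le p/2$ or $\epsilon\ge1/p$. Then:*

*(a) for every learner that uses $T\le cN(\epsilon)$ examples, some distribution satisfying (1) has*
$$\mathbb ER(\hat W)-\min_{\mathcal B}R\ge c\epsilon;$$

*(b) if also $\epsilon\le c/2$, then $T^*(\epsilon)\asymp N(\epsilon)$.*

In this range, one of three strategies is always optimal in order: compress nothing, compress the features, or compress the outcomes. The bound of Sun & Yi is optimal exactly when $N_1\lesssim\min\{N_2,N_3\}$.

For example, let $p=q=d\ge4$, $p_0=2$ and $q_0=1$. Then

$$T^*(\epsilon)\asymp\min\{d^2/\epsilon^2,\ d/\epsilon^4\}.$$

The fourth power of $1/\epsilon$ is therefore unavoidable when $\epsilon\ge d^{-1/2}$.

## 5. Discussion

We have determined the sample complexity of multivariate least squares under LAO up to constants, jointly in both dimensions, both budgets and the accuracy, except when $p_0>p/2$ and $\epsilon<1/p$ hold together. In that corner the upper bound remains valid, but we do not claim that it is tight.

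The lower bound concerns unpenalized learners that return a matrix in $\mathcal B$. In the original units it corresponds to $BB_x=B_y$. Our results are theoretical, and the constants have not been optimized. We do not treat the least absolute loss, whose risk is not determined by second moments.

# Supplementary Material

## A. Technical Proofs

Sections A.1 and A.2 derive the main results from three lemmas, which are proved in Section A.3.

### A.1. Proofs of Proposition 3.1 and Theorem 3.2

**Lemma A.1.** *Let $m\ge2$. Let $u\in\mathbb R^m$ and $h\in\mathbb R$ be functions of $(x,y)$ with $\|u\|\le1$ and $\mathbb Eh^2\le1$. Suppose that, given $(x,y)$, the vectors $w,w'$ are i.i.d. with mean $u$ and $\mathbb E(\|w\|^2\mid x,y)\le\nu$. On $n$ independent copies of $(w,w')$, Algorithm 1 satisfies*

$$\mathbb E\|(I-VV^{\mathsf T})\,\mathbb E[uh]\|^2\le576\lambda,\qquad \lambda=\frac1m+\frac\nu n+\frac\nu{\sqrt{mn}}.$$

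*Proof of Proposition 3.1.* The rank bound follows from the stopping rule. Stage $j=0,1,\dots$ has dimension $m\le 2^{-j}d$. Since $m>s$, we have $D\sqrt{m/d}\ge1$. Hence

$$\sum n_m\le2D\sum_{j\ge0}2^{-j/2}\le7D.$$

For the error bound, scaling and summing over coordinates reduce the claim to scalar $h$ with $\mathbb Eh^2\le1$. Condition on the earlier stages. By (4), the vectors $w_t,w_t'$ have conditional mean $U^{\mathsf T}u_t$ and conditional second moment at most $1+m/\lfloor s/2\rfloor\le4m/s$. Lemma A.1 thus applies to $U^{\mathsf T}u$. Using $D\ge dk/s$ and $D\ge dk^2/s^2$, we get

$$\lambda\le\frac1m+\frac4k\Big(\frac md\Big)^{1/2}+\frac4k\Big(\frac md\Big)^{1/4}.$$

The subspaces discarded at different stages are orthogonal, so the squared errors add. The values of $m$ at least halve at each stage and all exceed $k$, so $\sum 1/m\le2/k$. The other two terms are bounded by geometric series with sum $O(1/k)$. □

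*Proof of Theorem 3.2.* The output lies in $\mathcal B$ by convexity.

(a) Put $F=R+P$. We may take $W^*$ to minimize $F$ over $\mathcal B$. Condition on the projectors, and define

$$\Delta=C-\Pi_xC\Pi_y,\qquad \tilde F(W)=F(W)+\langle W,\Delta\rangle.$$

By (4), given the past, $G_t$ has mean $\Sigma W_t-\Pi_xC\Pi_y$, which is the gradient of $\tilde F-P$ at $W_t$. The first product in $G_t$ has second moment at most $2\{1+p/(p_0-1)\}\le6a$. Applying (4) to the second product as well gives $\mathbb E\|G_t\|_F^2\le v$.

Strong convexity of the proximal objective, together with

$$\eta\langle G_t,W_t-W_{t+1}\rangle\le\tfrac12\|W_t-W_{t+1}\|_F^2+\tfrac{\eta^2}2\|G_t\|_F^2,$$

yields

$$\langle G_t,W_t-W^*\rangle+P(W_{t+1})-P(W^*)\le\frac{\|W_t-W^*\|_F^2-\|W_{t+1}-W^*\|_F^2}{2\eta}+\frac\eta2\|G_t\|_F^2.$$

Sum over $t$ and use $P(W_1)=0\le P(W_{n+1})$. Taking expectations and using convexity gives

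$$\mathbb E\tilde F(\hat W)-\tilde F(W^*)\le\frac1{2\eta n}+\frac{\eta v}2\le\epsilon.$$

After averaging over the projectors,

$$\mathbb EF(\hat W)-F(W^*)\le\epsilon+\mathbb E\langle W^*-\hat W,\Delta\rangle.\tag{6}$$

If $j=1$, then $\Delta=0$.

If $j=2$, or if $j=3$ and $\kappa=\epsilon^{-2}$, apply Proposition 3.1 with $h=y$ or $h=x$, respectively. It gives $\mathbb E\|\Delta\|_F^2\lesssim\epsilon^2$. The last term of (6) is then at most $2\mathbb E\|\Delta\|_F\lesssim\epsilon$.

It remains to treat $j=3$ with $\kappa=p/\epsilon$. Let $h=(\Sigma^{1/2})^\dagger x$, where $\dagger$ denotes the pseudoinverse. Then $x=\Sigma^{1/2}h$ almost surely and $\mathbb E\|h\|^2\le p$. Thus $\Delta=\Sigma^{1/2}\Delta'$, where $\Delta'=\mathbb E[hy^{\mathsf T}](I-\Pi_y)$ satisfies $\mathbb E\|\Delta'\|_F^2\lesssim p/\kappa=\epsilon$.

Optimality of $W^*$ and convexity of $P$ imply $F(W)-F(W^*)\ge\frac12\|\Sigma^{1/2}(W-W^*)\|_F^2$ on $\mathcal B$. Hence

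$$\langle W^*-\hat W,\Delta\rangle\le\tfrac14\|\Sigma^{1/2}(\hat W-W^*)\|_F^2+\|\Delta'\|_F^2\le\tfrac12\{F(\hat W)-F(W^*)\}+\|\Delta'\|_F^2.$$

Substituting into (6) and rearranging proves (a).

(b) The regression stage uses $2n\lesssim v/\epsilon^2$ examples. Proposition 3.1 gives the following bounds, up to constants.

| $j$ | Examples for compression | $v$ |
|---|---|---|
| 1 | $0$ | $ab$ |
| 2 | $a\epsilon^{-2}(1+\epsilon^{-2}/p_0)$ | $a+b(1+\epsilon^{-2}/p_0)$ |
| 3 | $b\kappa(1+\kappa/q_0)$ | $a(1+\kappa/q_0)$ |

The total is $O(N_j)$ in each row. Running the algorithm at accuracy $\epsilon/K$ gives $T^*(\epsilon)\lesssim N(\epsilon)$. □

### A.2. Proof of Theorem 4.1

We use the following standard facts (Boucheron et al., 2013). Let $z\sim\mathcal N(0,I)$.

- The Gaussian Poincaré and log-Sobolev inequalities state that $\operatorname{Var}f(z)\le\mathbb E\|\nabla f\|^2$ and $\operatorname{Ent}(f^2)\le2\mathbb E\|\nabla f\|^2$ for $C^1$ functions $f$.
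- The entropy variational inequality states that $\mathbb E_\mu f\le\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))+\log\mathbb Ee^{f(z)}$.

We also use that a $d\times r$ matrix with independent centered entries in $[-1,1]$ has expected squared operator norm $O(d+r)$ (Vershynin, 2018, Theorem 4.4.5).

**Lemma A.2.** *Let $c_0=1/8000$. For every $p\ge2$ there is an orthogonal projector $\Pi_0$ on $\mathbb R^p$ such that $\operatorname{tr}(I-\Pi_0)\ge c_0p$ and every principal submatrix of $\Pi_0$ of order at most $p/2$ is $\succeq c_0I$.*

**Two channels.** A channel of dimension $d$ and amplitude $\tau\in(0,1]$ maps an input $\mu\in[-1,1]^d$ to a random vector in the unit ball with mean $\tau\mu/(2\sqrt d)$.

- The *binary channel* has independent coordinates $\sigma_i/\sqrt d$, where $\sigma_i\in\{\pm1\}$ has mean $\tau\mu_i/2$.
- The *masked channel* is used only for features, with $d=p$ and $p_0\le p/2$. Let $\omega$ be uniform on the unit sphere of $\mathbb R^{8p+p_0+2}$, and let $\xi=\Pi_0(\omega_1,\dots,\omega_p)^{\mathsf T}$. The output is $\frac12(\xi+\tau\mu/\sqrt p)$.

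The masked noise blurs every set of $p_0$ coordinates but vanishes on $\ker\Pi_0$.

**The distributions.** Call one of $x,y$ the *hidden side* and the other the *anchor*. Let $d,s,\tau$ be the dimension, budget and amplitude of the hidden side. Fix an integer $r\ge1$ not exceeding the dimension of the anchor.

Draw once a $d\times r$ matrix $\Theta$ with independent entries uniform on $[-r^{-1/2},r^{-1/2}]$. Its rows satisfy $\|\theta_i\|\le1$. To generate an example, draw $z\sim\mathcal N(0,I_r)$ and run two independent channels:

- The hidden side has input $\sin(\Theta z)$, with the sine applied coordinatewise.
- The anchor is the output of an $r$-dimensional channel with input $\sin z$, padded with zeros.

Outcomes always use the binary channel. We write $\tau_x,\tau_y$ for the amplitudes of the two sides.

**Lemma A.3.** *Fix $\Theta$ and a deterministic adaptive rule for querying one example. Let $O$ be the answers, and let $\mathcal J$ be the trace of the Fisher information of $O$ about $\Theta$. Then*

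$$\mathcal J\lesssim s\tau^2\min\{r,\Gamma\},\qquad
\Gamma=\begin{cases}p_0\tau_x^2+q_0\tau_y^2&\text{if the hidden side is binary},\\ p+q_0&\text{if it is masked}.\end{cases}$$

*Moreover, the density of $O$ is $C^1$ in $\Theta$, with bounded derivative and support in a fixed set of finite measure.*

*Proof of Theorem 4.1.* We use four choices of parameters. In each, $\tau_x,\tau_y\le1$ and $\tau_x\tau_y=\epsilon\sqrt r$.

| Case | Range | Hidden side | Feature channel | $r$ | $\tau_x^2$ | $\tau_y^2$ |
|---|---|---|---|---|---|---|
| A | $\epsilon\ge1/p$ | $x$ | binary | $\min\{q,\lfloor\epsilon^{-2}\rfloor\}$ | $r\epsilon^2$ | $1$ |
| B | $\epsilon\ge1/p$ | $y$ | binary | $\min\{p,\lfloor\epsilon^{-2}\rfloor\}$ | $1$ | $r\epsilon^2$ |
| C | $\epsilon<1/p$ | $y$ | masked | $p$ | $p\epsilon$ | $\epsilon$ |
| D | $\epsilon<1/p$ | $x$ | masked | $\min\{q,\lfloor p/\epsilon\rfloor\}$ | $r\epsilon^2$ | $1$ |

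We bound the excess risk averaged over $\Theta$, so we may assume that the learner is deterministic.

*Step 1: the cross-covariance.* Index $C$ and $\hat W$ by a hidden coordinate $i$ and an anchor coordinate $j$. The entries of $C$ with $j>r$ vanish. For $j\le r$, the Gaussian characteristic function gives

$$C_{ij}=\frac{\tau_x\tau_y}{4\sqrt{dr}}\,\mathbb E_z[\sin(\theta_i^{\mathsf T}z)\sin z_j]=\frac\epsilon{4\sqrt d}\,e^{-(1+\|\theta_i\|^2)/2}\sinh\theta_{ij}.$$

Thus $|C_{ij}|\le\epsilon/\sqrt{dr}$, $\|C\|_F\le\epsilon$ and $\mathbb E\|C\|_F^2\gtrsim\epsilon^2$. The entry $C_{ij}$ is odd in $\theta_{ij}$ and even in every other entry of $\Theta$. These $dr$ entries are therefore centered and uncorrelated, and by symmetry they have equal variances.

*Step 2: a good comparator.* Let $Q=I$ for binary features and $Q=I-\Pi_0$ for masked features. Step 1 and Lemma A.2 give

$$\mathbb E\|QC\|_F^2=\frac{\operatorname{tr}Q}p\,\mathbb E\|C\|_F^2\ge c_1\epsilon^2$$

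for an absolute constant $c_1>0$.

Let $\bar x=\mathbb E(x\mid z)$, which is odd in $z$. By the Poincaré inequality, $\|\mathbb E_z\bar x\bar x^{\mathsf T}\|_{\rm op}$ is at most $\tau_x^2\|\Theta\|_{\rm op}^2/p$ if $x$ is hidden, and at most $\tau_x^2/r$ otherwise. In either case its expectation is $O\{\tau_x^2(1/p+1/r)\}$. This is $O(\epsilon)$ in all four rows of the table.

For masked features, $Qx=Q\bar x$. For binary features, the conditional covariance of $x$ is at most $I/p$ in case A and $I/r$ in case B, and both are at most $2\epsilon I$. Hence $\mathbb E\|Q\Sigma Q\|_{\rm op}\lesssim\epsilon$ in every case.

For $\rho\in(0,1]$, the matrix $W_\Theta=\rho QC/\epsilon$ lies in $\mathcal B$, and (2) gives

$$\mathbb E\{R(W_\Theta)-R(0)\}\le K\rho^2\epsilon-c_1\rho\epsilon.$$

Taking $\rho$ to be a small absolute constant yields, for an absolute $c_2>0$,

$$\mathbb E\{\min_{\mathcal B}R-R(0)\}\le-c_2\epsilon.\tag{7}$$

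*Step 3: the learner.* Let $Z$ be the $d\times r$ score of the whole transcript with respect to $\Theta$. The scores of successive examples are martingale differences. Lemma A.3 therefore gives

$$\mathbb E\|Z\|_F^2\lesssim Ts\tau^2\min\{r,\Gamma\}.$$

Put $\psi_{ij}(\Theta)=\mathbb E(\hat W_{ij}\mid\Theta)$. The regularity in Lemma A.3 justifies $\partial\psi_{ij}/\partial\theta_{ij}=\mathbb E(\hat W_{ij}Z_{ij}\mid\Theta)$. Let $\Theta'$ be $\Theta$ with the sign of $\theta_{ij}$ reversed. Since $C_{ij}$ is odd in $\theta_{ij}$,

$$\mathbb E[C_{ij}\hat W_{ij}]=\tfrac12\mathbb E\big[C_{ij}\{\psi_{ij}(\Theta)-\psi_{ij}(\Theta')\}\big]\le\frac\epsilon{\sqrt{dr}}\cdot\frac1{\sqrt r}\,\mathbb E\Big|\frac{\partial\psi_{ij}}{\partial\theta_{ij}}\Big|.$$

Here we bounded the difference by the integral of the absolute derivative over the whole range of $\theta_{ij}$, which has length $2/\sqrt r$. Summing over $i,j$ and using $\|\hat W\|_F\le1$ gives

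$$\mathbb E\langle\hat W,C\rangle\le\frac{\epsilon\,\mathbb E\|Z\|_F}{r\sqrt d}\lesssim\epsilon\sqrt{\frac T{T_0}},\qquad T_0=\frac ds\cdot\frac r{\tau^2}\max\Big\{1,\frac r\Gamma\Big\}.$$

Now $R(\hat W)-R(0)\ge-\langle\hat W,C\rangle$. By (7), the average excess risk is at least $c_2\epsilon/2$ whenever $T/T_0$ is below a small absolute constant.

*Step 4: evaluating $T_0$.* Suppose first that $\epsilon\ge1/p$, and put $L=1+\epsilon^{-2}/\max\{p_0,q_0\}$. Case A gives

$$T_0=\frac a{\epsilon^2}\max\Big\{1,\frac r{p_0r\epsilon^2+q_0}\Big\}\gtrsim\frac a{\epsilon^2}\min\{b,L\}.$$

Symmetrically, case B gives $T_0\gtrsim b\epsilon^{-2}\min\{a,L\}$. By (5), the larger of the two is $\gtrsim N(\epsilon)$.

Now suppose that $\epsilon<1/p$, so that $\kappa=p/\epsilon$ and, by hypothesis, $p_0\le p/2$. Case C gives

$$T_0=b\kappa\max\Big\{1,\frac\kappa{pp_0+q_0}\Big\}.$$

If $q_0\le pp_0$, this is at least $N_1/2$. Otherwise it is $\gtrsim b\kappa(1+\kappa/q_0)$, while case D gives

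$$T_0=\frac a{\epsilon^2}\max\Big\{1,\frac r{p+q_0}\Big\}\gtrsim\frac a{\epsilon^2}\min\Big\{b,\ 1+\frac\kappa{q_0}\Big\}.$$

The larger of these two is $\gtrsim\min\{N_1,N_3\}$. This proves (a).

For (b), apply (a) at accuracy $2\epsilon/c$, where its hypothesis still holds. This gives $T^*(\epsilon)\ge cN(2\epsilon/c)\gtrsim N(\epsilon)$. Theorem 3.2 gives the reverse inequality. □

### A.3. Proofs of Lemmas A.1–A.3

*Proof of Lemma A.1.* Let $Q=I-VV^{\mathsf T}$ and $\bar u=\mathbb E(\bar w\mid x,y)$. Define

$$\hat S=\frac1n\sum_t\bar w_t'\bar w_t^{\mathsf T},\qquad \hat\Omega=\frac1n\sum_t\bar w_t\bar w_t^{\mathsf T}.$$

Their means $S=\mathbb E\bar u\bar u^{\mathsf T}$ and $\Omega=\mathbb E\bar w\bar w^{\mathsf T}$ are positive semidefinite. Put $H=S+\gamma\Omega=\mathbb E\hat H$.

*The discarded part of $\hat H$.* We have $\|u-\bar u\|\le\nu/\sqrt M$, so $\operatorname{tr}S\le2+\nu m/(4n)$. Conditional independence and truncation give, respectively,

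$$\mathbb E\|\hat S-S\|_F^2\le\nu^2/n,\qquad \mathbb E(\operatorname{tr}\hat\Omega)^2\le\nu^2+M\nu/n\le9\nu^2.$$

By construction, $\|Q\hat H\|_{\rm op}$ is at most the $(\ell+1)$th singular value of $\hat H$, and hence at most the average of the first $\ell+1$. Their sum is a norm, bounded both by the trace norm and by $\sqrt{\ell+1}$ times the Frobenius norm. Write $\hat H=(S+\gamma\hat\Omega)+(\hat S-S)$. Since $\ell+1>m/4$,

$$\|Q\hat H\|_{\rm op}\le\frac4m(\operatorname{tr}S+\gamma\operatorname{tr}\hat\Omega)+\frac2{\sqrt m}\|\hat S-S\|_F.$$

Consequently,

$$(\mathbb E\|Q\hat H\|_{\rm op}^2)^{1/2}\le\frac8m+\frac\nu n+\frac{14\nu}{\sqrt{mn}}\le14\lambda.\tag{8}$$

*The truncated part of $\mathbb E[uh]$.* Let $g=\mathbb E[\bar uh]$, and define the deterministic vector $f=(H+\lambda I)^{-1}g$. By Cauchy–Schwarz,

$$f^{\mathsf T}(H+\lambda I)f=f^{\mathsf T}g\le(f^{\mathsf T}Sf)^{1/2}\le\{f^{\mathsf T}(H+\lambda I)f\}^{1/2}.$$

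The left side is thus at most one. It follows that $\|f\|^2\le1/\lambda$ and $f^{\mathsf T}\Omega f\le1/\gamma$. Using $\gamma^2M=8\nu$, we obtain

$$\mathbb E\|(\hat H-H)f\|^2\le\frac1n\mathbb E\big[\|\bar w'+\gamma\bar w\|^2(\bar w^{\mathsf T}f)^2\big]\le\frac{2(\nu+\gamma^2M)}n f^{\mathsf T}\Omega f\le\frac{18\nu}{\sqrt{mn}}\le18\lambda.$$

Since $g=\hat Hf-(\hat H-H)f+\lambda f$, this bound and (8) yield

$$(\mathbb E\|Qg\|^2)^{1/2}\le(14+\sqrt{18}+1)\sqrt\lambda\le20\sqrt\lambda.$$

*The heavy part.* Let $g'=\mathbb E[(w-\bar w)h]$, so that $\mathbb E[uh]=g+g'$. The average $\hat g'=\frac1n\sum_t(w_t-\bar w_t)h_t$ satisfies $\mathbb E\|\hat g'-g'\|^2\le\nu/n$.

The number of heavy $w_t$ is binomial with mean and variance at most $n\nu/M=m/8$. By Chebyshev's inequality, the event $\mathcal E$ that this number exceeds $\ell$ has probability at most $8/m$. Outside $\mathcal E$ we have $Q\hat g'=0$. Since $\|\mathbb E[uh]\|\le1$,

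$$\|Q\,\mathbb E[uh]\|\le\|Qg\|+\|\hat g'-g'\|+\mathbf 1_{\mathcal E}.$$

The $L^2$ norm of the right side is at most $(20+1+\sqrt8)\sqrt\lambda\le24\sqrt\lambda$. □

*Proof of Lemma A.2.* We first find a subspace $\mathcal V$ of dimension at least $p/8000$ on which $\|v\|_1\ge\frac34\sqrt p\,\|v\|$. For $p<4000$, take the span of the all-ones vector.

Otherwise let $G$ be a standard Gaussian $p\times n$ matrix with $n=\lfloor p/4000\rfloor$. Symmetrization and contraction over its rows give

$$\mathbb E\min_{\|t\|=1}\|Gt\|_1\ge p\sqrt{2/\pi}-2\sqrt{pn}.$$

Also $\mathbb E\|G\|_{\rm op}\le\sqrt p+\sqrt n$ (Vershynin, 2018, Theorem 7.3.1). Hence $\min_{\|t\|=1}\|Gt\|_1-\frac34\sqrt p\,\|G\|_{\rm op}$ has positive expectation. Any realization for which it is positive is injective, and its range serves as $\mathcal V$.

For a unit vector $v\in\mathcal V$ and an index set $\mathcal I$ with $|\mathcal I|\le p/2$,

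$$\tfrac34\sqrt p\le\|v\|_1\le\sqrt{p/2}+\sqrt p\,\|v_{\mathcal I^c}\|.$$

Thus $\|v_{\mathcal I}\|^2\le1-c_0$. The principal submatrix on $\mathcal I$ of the projector onto $\mathcal V$ therefore has norm at most $1-c_0$. Take $\Pi_0$ to be the projector onto $\mathcal V^\perp$. □

*Proof of Lemma A.3.* Additional answers cannot reduce Fisher information, so we may assume that the rule queries exactly $p_0$ distinct features and $q_0$ distinct outcomes.

The queried index sets are functions of the answers. By the chain rule and the conditional independence of the two sides, the likelihood $\mathcal L(O\mid z)$ is the product of the two channel marginals on those sets. For each side, let $\zeta$ be the gradient of $\log\mathcal L$ with respect to that channel's input. It vanishes at unqueried coordinates.

*Channel scores.* We claim that a side with budget $s'$ and amplitude $\tau'$ satisfies

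$$\mathbb E(\|\zeta\|^4\mid z)\lesssim(s'\tau'^2)^2.\tag{9}$$

For a binary channel this follows from $|\zeta_i|\le\tau'$.

For a masked channel, let $\mathcal I$ be the queried set, and let $A\succeq c_0I$ be the corresponding principal submatrix of $\Pi_0$. The marginal density of $\xi$ on a fixed set $\mathcal I$ is

$$\varphi_{\mathcal I}(v)=\frac{(1-v^{\mathsf T}A^{-1}v)_+^{4p}}{Z_0\sqrt{\det A}},\qquad Z_0=\int_{\mathbb R^{p_0}}(1-\|v\|^2)_+^{4p}\,dv.\tag{10}$$

With $X=\xi_{\mathcal I}^{\mathsf T}A^{-1}\xi_{\mathcal I}$, differentiation gives

$$\|\zeta\|^2\le\frac{64p\tau'^2}{c_0}\cdot\frac X{(1-X)^2}.$$

Given $z$ and $y$, the feature queries are adaptive, linearly independent linear measurements of $\omega$. Orthonormalize them in the order of querying. Each new direction is determined by the previous answers, and given those answers the remaining component of $\omega$ is uniform on a sphere. The coordinates of $\omega$ in this frame therefore have the law of its first $p_0$ coordinates.

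Their squared norm is $X$, so $X\sim\mathrm{Beta}(\alpha,\beta)$ with $\alpha=p_0/2$ and $\beta=4p+1$. Consequently,

$$\mathbb E\frac{X^2}{(1-X)^4}=\frac{\alpha(\alpha+1)(\alpha+\beta-1)(\alpha+\beta-2)}{(\beta-1)(\beta-2)(\beta-3)(\beta-4)}\lesssim\frac{p_0^2}{p^2}.$$

This proves (9).

Both channel likelihoods are $C^1$ in their inputs, with bounded derivatives and bounded support. Since $\mathbb E\|z\|<\infty$, the regularity claim follows by dominated convergence.

*The score for $\Theta$.* From now on, $\zeta$ refers to the hidden side. Differentiating under the expectation over $z$ gives

$$\mathcal J=\mathbb E\sum_i\big\|\mathbb E\{\zeta_i\cos(\theta_i^{\mathsf T}z)\,z\mid O\}\big\|^2.\tag{11}$$

Jensen's inequality and (9) give $\mathcal J\le\mathbb E\|\zeta\|^2\|z\|^2\lesssim s\tau^2r$. It remains to prove $\mathcal J\lesssim s\tau^2\Gamma$. Write $\Lambda(O)=\|\mathbb E(zz^{\mathsf T}\mid O)\|_{\rm op}$.

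*Binary hidden side.* Let $\mathcal D(O)$ be the KL divergence of the posterior of $z$ from $\mathcal N(0,I)$. Apply the log-Sobolev inequality to $z\mapsto\sqrt{\mathcal L(o\mid z)}$ and integrate over $o$. This gives

$$\mathbb E\mathcal D(O)\le\tfrac12\mathbb E\|\nabla_z\log\mathcal L(O\mid z)\|^2.$$

The hidden side contributes $\sum_i\zeta_i\cos(\theta_i^{\mathsf T}z)\theta_i$ to this gradient. Given $z$, it is a sum of $s$ martingale differences, each of norm at most $\tau$, so its second moment is at most $s\tau^2$. The anchor's contribution has norm at most that of its channel score, which (9) controls. Hence

$$\mathbb E\mathcal D(O)\lesssim p_0\tau_x^2+q_0\tau_y^2=\Gamma.\tag{12}$$

Define

$$\beta_i(z)=\frac\tau2\sin(\theta_i^{\mathsf T}z),\qquad \Phi_i(z)=\frac{\cos(\theta_i^{\mathsf T}z)}{2\{1-\beta_i(z)^2\}}\,z.$$

For a queried coordinate with observed sign $\sigma_i$,

$$\zeta_i\cos(\theta_i^{\mathsf T}z)\,z=\tau(\sigma_i-\beta_i)\Phi_i.$$

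The function $\Phi_i$ is odd, and $|t^{\mathsf T}\Phi_i|\le|t^{\mathsf T}z|$ for every $t$. Therefore

$$\mathbb Ee^{t^{\mathsf T}\Phi_i}=\mathbb E\cosh(t^{\mathsf T}\Phi_i)\le e^{\|t\|^2/2}.$$

The variational inequality now gives $\|\mathbb E(\Phi_i\mid O)\|^2\le2\mathcal D(O)$. Applied to $(t^{\mathsf T}z)^2/4$ for unit vectors $t$, it also gives $\Lambda(O)\le4\mathcal D(O)+2\log2$. By Cauchy–Schwarz, $\|\mathbb E(\beta_i\Phi_i\mid O)\|^2\le\tau^2\Lambda(O)$.

At most $s$ terms of (11) are nonzero. By (12) and $\tau^2\le\Gamma$,

$$\mathcal J\lesssim s\tau^2\{\mathbb E\mathcal D(O)+\tau^2\}\lesssim s\tau^2\Gamma.$$

*Masked hidden side.* Conditional Cauchy–Schwarz in (11), followed by (9), gives

$$\mathcal J\le\mathbb E\{\|\zeta\|^2\Lambda(O)\}\lesssim s\tau^2\{\mathbb E\Lambda(O)^2\}^{1/2}.$$

Record the feature answers as $2x_{\mathcal I}$, which lies in the ball of radius $2$ in $\mathbb R^{p_0}$. Each outcome answer takes one of three values. In (10), $\det A\ge c_0^{p_0}$, and $Z_0$ is at least $(3/4)^{4p}$ times the volume of the ball of radius $1/2$. Hence, for every $z$, the law of $O$ is at most $e^{K(p+q_0)}$ times the uniform probability measure on this answer space.

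Let $e(O)$ be a leading unit eigenvector of $\mathbb E(zz^{\mathsf T}\mid O)$. If $O$ were drawn from the uniform measure independently of $z$, then $e(O)^{\mathsf T}z$ would be standard normal. Under the true law, therefore,

$$\mathbb P\{|e(O)^{\mathsf T}z|>t\}\le\min\{1,\ 2e^{K(p+q_0)-t^2/2}\}.$$

Integrating this tail gives

$$\mathbb E\Lambda(O)^2\le\mathbb E\{e(O)^{\mathsf T}z\}^4\lesssim(p+q_0)^2.$$

Thus $\mathcal J\lesssim s\tau^2(p+q_0)$, as required. □
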